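# Closest Pair in Logarithmic Dimension: A Dichotomy for Additive Distances under SETH

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the closest pair problem for $n$ points under distances of the form $D(x,y)=\sum_{i\le d}\rho(x_i,y_i)$. Here $\rho$ is a fixed, efficiently computable, symmetric cost on an interval, comparable to $|s-t|^p$ and smooth off the diagonal. Assuming the Strong Exponential Time Hypothesis (SETH), we prove that the problem can be solved to arbitrary precision in truly subquadratic time for every $d=O(\log n)$ *if and only if $\rho$ is of negative type*.

The algorithm is unconditional and deterministic. For $d=c\log n$ with $c\ge2$ it takes time $n^{2-\Omega(1/\log c)}$, up to factors polynomial in $d$ and the bit length. In contrast, the diameter problem is SETH-hard for every such cost, except possibly reparametrizations of $|s-t|$. We also obtain a deterministic $(1+\epsilon)$-approximation for Hamming and Euclidean closest pair in any dimension, with exponent $2-\Omega(1/\log(1/\epsilon))$.

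## 1 Introduction

In low dimensions the closest pair of $n$ points can be found in near-linear time [8]. The classical algorithms lose a factor exponential in the dimension $d$, and are no better than brute force when $d=c\log n$ for a large constant $c$. We ask for which distances one can do polynomially better than brute force for *every* constant $c$.

For Boolean points this is possible [5]. The best published exponents are $2-1/\tilde O(\sqrt c)$ with randomization and $2-1/\tilde O(c)$ without it [3]. These algorithms also solve the furthest pair (diameter) and bichromatic closest pair problems. With $O(\log n)$-bit Euclidean coordinates, however, those two problems need time $n^{2-o(1)}$ under SETH, even in very small dimension [23, 9, 19]. So a general algorithm has to use a property that closest pair does not share with its relatives.

Indyk [14] reduced approximate furthest neighbor to approximate nearest neighbor, and noted that fast algorithms for closest pair would therefore give fast algorithms for diameter. His reduction produces bichromatic instances. David, Karthik and Laekhanukit [11] showed how to remove the colors in $\ell_p$ for $p>2$, using $O(\log n)$ extra coordinates. Karthik and Manurangsi [15] did so for all $p\ge1$, losing a factor $n^\delta$ in time, in dimension $(\log n)^{O_\delta(1)}$. We determine when the colors matter in logarithmic dimension.

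**Our results.** Let $D(x,y)=\sum_i\rho(x_i,y_i)$, where $\rho$ is a cost in the sense of Definition 1. Coordinates have $B$ bits, and the answer must be optimal to within $2^{-B}$. We show the following.

- If $\rho$ is of negative type, closest pair can be solved deterministically in time $n^{2-\Omega(1/\log c)}\mathrm{poly}(d,B)$, where $c=2+d/\log n$ (Theorem 1).
- If $\rho$ is not of negative type and is $C^3$ off the diagonal, then under SETH closest pair needs time $n^{2-o(1)}$ for some *fixed* $c$ (Theorems 2 and 3).
- Under SETH, diameter needs time $n^{2-o(1)}$ in dimension $O(\log n)$ for every cost that is $C^3$ off the diagonal and not of the form $|g(s)-g(t)|$ (Theorem 2 and Lemma 6).

The boundary separates distances that look alike. In the table, $u=s-t$.

| Entries | Truly subquadratic for every $c$ | SETH-hard for a fixed $c$ |
|---|---|---|
| in $\mathbb R$ ($p$ rational) | $\ell_p$, $0<p\le2$ | $\ell_p$, $2<p<\infty$ |
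| in a compact interval of positive numbers | Jensen–Shannon, Hellinger | symmetrized Kullback–Leibler |
| in $[0,2]$ | $\sqrt{1+u^2}-1$, $\ \ln\cosh u$ | Huber loss with threshold 1 |

Hardness for $\ell_p$ with $p>2$ is essentially due to [11, 23]. To our knowledge, no published algorithm is truly subquadratic for all $c$ in any $\ell_p$, $p<\infty$, with $O(\log n)$-bit coordinates. Our exponent has the same form as the one for Orthogonal Vectors in [1].

Combining the algorithm with Indyk's divide and conquer on the dimension gives a deterministic $(1+\epsilon)$-approximation for Hamming and Euclidean closest pair in any dimension. It takes time $n^{2-\Omega(1/\log(1/\epsilon))}\mathrm{poly}(d,B,1/\epsilon)$ (Theorem 4). The published savings in the exponent are $\tilde\Omega(\epsilon^{1/3})$ with randomization [3] and about $\sqrt\epsilon$ without it [4]. Unlike those algorithms, ours does not handle the bichromatic problem.

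**Our techniques.** Split the input into small blocks, and let $r$ be the smallest distance inside a block. Every block is then a packing at scale $r$. If $\rho$ is of negative type, a local dimensionality reduction turns the blocks into Euclidean packings with a little slack.

We decompose these packings into clusters whose centered inner products have small high moments. Every pair at distance at most $r$ is then an outlier, which Valiant's matrix multiplication method [21] can detect. As in data-dependent hashing [7], the decomposition repeatedly recenters a dense cap. A dimension-free moment inequality guarantees that the cap is large.

If $\rho$ is not of negative type, we turn a violated inequality into two point sets whose cross distances are all equal, and smaller than all other distances. This removes the colors from a bichromatic instance.

## 2 Preliminaries

**Notation:** We write $|x|$ for the Euclidean norm of a vector and $\|T\|$ for that of a tensor. For a symmetric tensor $T$, the tensor $T(u^j)$ is obtained by contracting $j$ indices with $u$, without complex conjugation. Constants may depend on $\rho$.

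**Definition 1** *A* cost *on an interval $\Omega\subseteq\mathbb R$ is a continuous symmetric function $\rho$ on $\Omega^2$ such that*
$$C^{-1}|s-t|^p\le\rho(s,t)\le C|s-t|^p$$
*for some rational $p,C>0$, and which can be evaluated on $B$-bit rationals to within $2^{-B}$ in time $\mathrm{poly}(B)$.*

**Definition 2** *A cost is of* negative type *if $\sum_{i,j}\lambda_i\lambda_j\rho(s_i,s_j)\le0$ whenever $\sum_i\lambda_i=0$. It is* curved *if it is $C^3$ near some interior point $(s,t)$ with $s\neq t$ and $\partial_s\partial_t\rho(s,t)\ne0$.*

**Definition 3 ($\rho$-Closest Pair)** *Given $n$ points of $\Omega^d$ with $B$-bit rational coordinates, find a pair whose distance $D$ is within $2^{-B}$ of the minimum.*

Diameter is defined in the same way. For $\ell_1$ and $\ell_2$, increasing $B$ polynomially makes the answer exact.

**Fact 1 ([20])** *A cost is of negative type if and only if $\rho(s,t)=\|\Phi(s)-\Phi(t)\|^2$ for some map $\Phi$ into a Hilbert space.*

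**Fact 2 ([10], see [3])** *Over any field, an $n\times n^{0.17}$ matrix and an $n^{0.17}\times n$ matrix can be multiplied with $n^2\,\mathrm{polylog}\,n$ operations.*

We apply Fact 2 to integer matrices by Chinese remaindering.

**Fact 3 ([23, 9])** *Under SETH, for every $\delta>0$, no $O(n^{2-\delta})$-time algorithm finds the largest inner product between two sets of $n$ vectors in $\mathbb Z^{\ell}$, where $\ell\le\log n$ and the entries have $O(\log n)$ bits.*

**Fact 4 (Prékopa–Leindler, see [18])** *If nonnegative measurable functions on a Euclidean space satisfy $F(x)G(y)\le H(\frac{x+y}2)^2$ for all $x,y$, then $\int F\int G\le(\int H)^2$.*

## 3 A moment inequality

Let $X$ be a finitely supported random vector in $\mathbb R^N$, and let $X'$ be an independent copy. Put $T_q=\mathbb E X^{\otimes q}$, so that
$$\mathbb E\langle X,X'\rangle^q=\|T_q\|^2\ge0\qquad\text{for every integer }q\ge1.\tag{1}$$
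For even $q$ define
$$M_q=(\mathbb E\langle X,X'\rangle^q)^{1/q},\qquad \sigma_q=\max_{|v|=1}(\mathbb E\langle X,v\rangle^q)^{1/q}.$$
By Cauchy–Schwarz, $\sigma_q^2\le M_q$. We show that when this inequality is far from tight, the moments $M_q$ must grow at the Gaussian rate. This can be viewed as a dimension-free relative of the Welch bound [22].

**Lemma 1** *Let $k\ge2$ be even and let $L\ge1$ be an integer. If $\sigma_k^2\le M_k/L$, then $M_{Lk}\ge\sqrt L\,M_k/60$.*

The proof estimates a Gaussian chaos, in the spirit of Latała [17]. It uses Maurey's argument [18] and the smoothing idea of Aden-Ali [2]. We give it in full because we need constants that are only exponential in $k$.

**Proof.** We may assume $M_k=1$. Let $T=T_k$ and $f(z)=T(z^k)$. Let $z,g$ be independent complex Gaussian vectors with density $\pi^{-N}e^{-|z|^2}$. Homogeneous polynomials in $z$ of different degrees are orthogonal. For a symmetric tensor $S$ of order $j$,
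$$\mathbb E|S(z^j)|^{2q}=(qj)!\,\|\mathrm{Sym}\,S^{\otimes q}\|^2\le(qj)!\,\|S\|^{2q}.\tag{2}$$
We bound $\|f\|_{2L}=(\mathbb E|f(z)|^{2L})^{1/2L}$ from both sides.

*Lower bound.* The function $f$ is nonnegative on $\mathbb R^N$, and $\mathbb Ef(X)=1$. Hence
$$1\le\mathbb Ef(X)^L=\langle \mathrm{Sym}\,T^{\otimes L},T_{Lk}\rangle\le\|\mathrm{Sym}\,T^{\otimes L}\|\,M_{Lk}^{Lk/2}.$$
By (2),
$$\|f\|_{2L}\ge\big(Lk/(eM_{Lk})\big)^{k/2}.\tag{3}$$

*Upper bound.* Let $f^*(z)=\sup_u|f(z+u)|e^{-|u|^2/4L}$. Fact 4 applies to the functions $|f(x)|^{2L}e^{-|x|^2}$, $f^*(y)^{-2L}e^{-|y|^2}$ and $e^{-|w|^2}$. It gives $\mathbb E|f|^{2L}\cdot\mathbb E(f^*)^{-2L}\le1$. By Jensen's inequality, $\|f\|_{2L}\le\mathbb Ef^*$.

For $j+l=k$ put $W_j(z)=\sup_{|u|^2=Lk}|T(z^j,u^l)|$. Since $t^le^{-t^2/4L}\le(Lk)^{l/2}$ for all $t\ge0$, we have $f^*\le\sum_j\binom kjW_j$. By Cauchy–Schwarz and (2),
$$\mathbb EW_j\le(Lk)^{l/2}\sqrt{j!}\le k^{k/2}L^{l/2}.\tag{4}$$

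We need a second bound for small $j$. For complex $u$, Minkowski's inequality applied to the squares of the real and imaginary parts gives $\|\langle X,u\rangle\|_k\le\sigma_k|u|$. So, by Hölder's inequality, for $0\le i\le k$,
$$\|T(u^i)\|^2\le\mathbb E\,|\langle X,u\rangle|^i|\langle X',u\rangle|^i|\langle X,X'\rangle|^{k-i}\le(|u|^2/L)^i.$$
Fix $u$ with $|u|^2=Lk$. By orthogonality and (2),
$$\mathbb E_g\|T((u+g)^l)\|^2=\sum_i\binom li^2i!\,\|T(u^{l-i})\|^2\le(2k)^l.$$

Put $\Theta(z,w)=|T(z^j,w^l)|/\|T(w^l)\|$, with $0/0=0$. Since $T(z^j,u^l)=\mathbb E_gT(z^j,(u+g)^l)$, Cauchy–Schwarz gives
$$|T(z^j,u^l)|^2\le(2k)^l\,\mathbb E_g\Theta(z,u+g)^2.$$
The density of $u+g$ with respect to $g$ has $L_a$ norm $e^{(a-1)|u|^2}$, which is at most $e^k$ for $a=2L/(2L-1)$. Hölder's inequality therefore gives
$$\mathbb E_g\Theta(z,u+g)^2\le e^k\big(\mathbb E_g\Theta(z,g)^{4L}\big)^{1/2L}.$$
The right side does not depend on $u$. Also, by (2), $\mathbb E_z\Theta(z,w)^{4L}\le(2Lk)^{2Lj}$ for every $w$. It follows that
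$$\mathbb EW_j\le(2k)^{l/2}e^{k/2}(2Lk)^{j/2}=(2ek)^{k/2}L^{j/2}.\tag{5}$$

As $\min(j,l)\le k/2$, the bounds (4) and (5) give $\|f\|_{2L}\le(8ek\sqrt L)^{k/2}$. Comparing with (3), we get $M_{Lk}\ge\sqrt L/(8e^2)\ge\sqrt L/60$. $\square$

When the hypothesis of Lemma 1 fails, we must find a direction that shows this. From now on, fix $L=2^{28}$.

**Lemma 2** *There is an absolute constant $\alpha>0$ with the following property. Let $X$ be uniform on a set $A\subset\mathbb R^N$, where $N\le Rk$ and $R\ge2$, and suppose that $\sigma_k^2>M_k/L$. Then a vector $u\ne0$ with $\|\langle X,u\rangle\|_k\ge\alpha\sigma_k|u|$ can be found deterministically with $|A|R^{O(k)}$ arithmetic operations.*

**Proof.** Let $T=T_k$, and let the unit vector $v$ attain $\sigma_k$. Optimality gives $T(v^{k-1})=\sigma_k^kv$. Hence, for every $u$,
$$\sigma_k^k|\langle u,v\rangle|=|\mathbb E\langle X,v\rangle^{k-1}\langle X,u\rangle|\le\sigma_k^{k-1}\|\langle X,u\rangle\|_k.$$
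So it suffices to build a list containing some $u\neq0$ with $|\langle u,v\rangle|\ge\alpha|u|$, and to return the best vector on the list.

Let $\Delta=\lceil\sqrt N\rceil$ and $\ell_a=\lfloor\Delta|v_a|\rfloor+1$, so that $\sum_a\ell_a^2\le4\Delta^2$. Let $\xi$ equal $\pm(2\Delta/\ell_a)e_a$ with total probability $\ell_a^2/4\Delta^2$ for each $a$, and $0$ otherwise. Then $\mathbb E\xi\xi^\top=I$. Since $\ell_a/2\Delta\ge|v_a|/2$, the signs can be biased so that $\mathbb E\xi=w:=v/2$.

Put $H=64L^2$, $h=Hk$ and $j=k-1$. Take independent copies $\xi_1,\dots,\xi_h$, and let $u$ be the average of the vectors $T(\xi_{i_1},\dots,\xi_{i_j})$ over all $j$-subsets of $[h]$. Let $\pi_i$ be the probability that two random $j$-subsets share exactly $i$ elements, and let $\tau_i=\|T(w^{k-i})\|^2$. Expanding the squares gives
$$\mathbb E|u|^2=\sum_i\pi_i\tau_{i+1},\qquad \mathbb E\langle u,w\rangle^2=\sum_i\pi_i\tau_i.$$
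The second quantity is at least $\tau_0>0$, by Jensen's inequality.

For $i<k/2$,
$$\frac{\pi_i}{\pi_{i+1}}=\frac{(i+1)(h-2j+i+1)}{(j-i)^2}\le2H.$$
The remaining terms have total weight $\sum_{i\ge k/2}\pi_i\le2^kH^{-k/2}=(4L)^{-k}$, and every $\tau_i$ is at most $\|T\|^2\le(4L)^k\tau_0$. Thus $\mathbb E|u|^2\le(2H+1)\mathbb E\langle u,w\rangle^2$, and some outcome is good with $\alpha=(2H+1)^{-1/2}$.

We enumerate the outcomes without knowing $v$. An outcome is determined by a multiset of $h$ elements of $\{0,\pm e_1,\dots,\pm e_N\}$, together with at most $h$ integers $\ell_a$ whose sum is at most $16N$. There are at most $\binom{16N+h}{h}^2=R^{O(k)}$ choices. For each one, $u$ is a multiple of $\mathbb E[E_j(\langle\xi_1,X\rangle,\dots,\langle\xi_h,X\rangle)X]$, where $E_j$ is the elementary symmetric polynomial. This takes $|A|\,\mathrm{poly}(N,k)$ operations to compute. $\square$

## 4 Close pairs among Euclidean packings

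Fix an even $k\ge2$, an integer $R\ge4$, a number $\eta\in[1/R,1]$ and a dimension $N\le Rk$. Coordinates in this section are $B$-bit dyadic numbers.

**Definition 4** *A set $Q\subset\mathbb R^N$ is a* packing *if*

- **(P1)** *$2-\eta\le|x-y|^2\le R$ for all distinct $x,y\in Q$, and*
- **(P2)** *no ball of squared radius $1+16\eta$ contains $R^k$ points of $Q$.*

*A* cluster *is a set $A$ of at least $2^k$ points, with a center $z$ and a scale $\beta\ge16\eta$, such that $|x-z|^2\ge1+\beta/2$ on $A$, and the uniform distribution on $A-z$ has $M_k\le\beta/64$.*

**Clustering.** We first show that every large packing contains a cluster.

**Lemma 3** *There is an absolute constant $C_1$ such that, in any packing of $m_0=R^{C_1k}$ points, a cluster can be found in time $R^{O(k)}\mathrm{poly}(B)$.*

**Proof.** We maintain a set $A$, a center $z$ and a number $\beta$ with $|x-z|^2\le1+\beta$ on $A$. Initially $A$ is the whole packing, $z$ is one of its points, and $\beta=R$.

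Put $\delta=\alpha^2/(256L)$. Each round will either output a cluster, or multiply $\beta$ by at most $1-\delta/2$ while keeping at least a $(\delta/2)^k$ fraction of $A$. After $J=O(\log R)$ rounds we would have $\beta\le1/R$. Choose $C_1$ so that $m_0(\delta/2)^{kJ}\ge2R^{Lk+1}$. Then (P2) forces $\beta>16\eta$ throughout, so a cluster is output within $J$ rounds.

If at least half of $A$ satisfies $|x-z|^2\le1+\beta/2$, keep those points, halve $\beta$, and end the round. Otherwise discard those points, and let $X$ be uniform on what remains of $A-z$. If $M_k\le\beta/64$, output the remaining points.

Suppose that $M_k>\beta/64$. Let $Z=\langle X,X'\rangle$ and $q=Lk+1$. By (P1), $Z\le\beta+\eta/2\le2\beta$ unless $X=X'$. Since $q$ is odd, (1) shows that the negative part of $Z$ has a $q$th moment no larger than that of the positive part. (This use of positivity follows Kelley and Meka [16].) Therefore
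$$\mathbb E|Z|^q\le2\big((2\beta)^q+(1+\beta)^qR^{-q}\big)\le4(2\beta)^q,$$
and so $M_{Lk}\le3\beta<192M_k$. As $\sqrt L/60>192$, Lemma 1 gives $\sigma_k^2>M_k/L$.

Lemma 2 now finds a direction $u$, which we take to be a unit vector. The variable $Y=\langle X,u\rangle^k$ satisfies
$$\mathbb EY\ge(4\delta\beta)^{k/2},\qquad\mathbb EY^2\le M_{2k}^k\le(3\beta)^k.$$
By the Paley–Zygmund inequality, $|\langle X,u\rangle|\ge\sqrt{\delta\beta}$ with probability at least $(1-2^{-k})^2(4\delta/3)^k\ge\delta^k$. Choose the sign of $u$ so that $\langle X,u\rangle\ge\sqrt{\delta\beta}$ for at least half of these points, and keep only those. Their squared distance from $z+\sqrt{\delta\beta}\,u$ is at most $1+(1-\delta)\beta$.

Round this new center to $O(\log(RN))$ binary places. The bound $1+(1-\delta/2)\beta$ still holds, and the bit lengths do not grow from round to round. $\square$

**Reporting.** Put $m=2^km_0$. Suppose we are given at most $n$ points, split into at most $4n/m$ packings. Points of different packings may coincide. Assume that $R^{C_2k}\le n$ for a large absolute constant $C_2$. We list pairs in three steps.

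*Step 1.* Remove clusters from each packing until fewer than $m_0$ of its points remain. This takes time $nR^{O(k)}\mathrm{poly}(B)$ and leaves at most $4n2^{-k}$ points. List every pair that contains one of them.

*Step 2.* Consider clusters $A,A'$, possibly equal, with centers $z,z'$ and scales $\beta,\beta'$. Write $h=z-z'$, and write $\bar a=a-z$ and $\bar b=b-z'$ for $a\in A$ and $b\in A'$. Call $a$ *exposed to $A'$* if $\langle\bar a,h\rangle^2>|h|^2\beta/16$. Since $\sigma_k^2\le M_k\le\beta/64$, Markov's inequality shows that at most a $2^{-k}$ fraction of $A$ is exposed to $A'$.

Test every clustered point against each of the at most $n2^{-k}$ clusters. List $\{a\}\times A'$ whenever $a$ is exposed to $A'$. This adds at most $n^22^{-k}$ pairs.

*Step 3.* Suppose that $|a-b|^2\le2+\eta$ and that neither point is exposed to the other's cluster. Then $2|\langle\bar a,h\rangle|\le|h|^2/2+\beta/8$, and likewise for $b$. Expanding $|\bar a+h-\bar b|^2$ gives
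$$2+\eta\ge2+\tfrac38(\beta+\beta')-2\langle\bar a,\bar b\rangle.$$
Since $\eta\le(\beta+\beta')/32$, we conclude that
$$\langle\bar a,\bar b\rangle\ge\tfrac14\sqrt{\beta\beta'}.\tag{6}$$
On the other hand, the average of $\langle\bar a,\bar b\rangle^k$ over $A\times A'$ is the inner product of the two moment tensors. It is therefore at most $64^{-k}(\beta\beta')^{k/2}$.

Split each cluster into groups of between $2^k$ and $2^{k+1}$ points. For groups $G\subseteq A$ and $G'\subseteq A'$ define
$$F(G,G')=(\beta\beta')^{-k/2}\sum_{a\in G,\,b\in G'}\langle\bar a,\bar b\rangle^k.$$
All terms are nonnegative, and the values of $F$ sum to at most $n^264^{-k}$. List $G\times G'$ whenever $F(G,G')\ge4^{-k}$. This adds at most $4n^24^{-k}$ pairs, including every pair that satisfies (6).

Expanding in monomials shows that all values of $F$ come from one matrix product. Its outer dimensions are at most $n2^{-k}$, and its inner dimension is $\binom{N+k-1}k=R^{O(k)}$. So Fact 2 applies, and we have proved the following.

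**Lemma 4** *Under the assumptions above, a list containing every pair at squared distance at most $2+\eta$ can be computed deterministically in time $n^22^{-k}\mathrm{poly}(R,B,\log n)$.*

## 5 Algorithm for costs of negative type

Let $\rho$ be of negative type. By adding constant coordinates, assume that $d\ge\log n$, and put $c=2+d/\log n$. Let $k$ be the largest even integer not exceeding $\gamma\log n/\log c$, for a small constant $\gamma$. If $k=0$, listing all pairs meets the bounds below. Otherwise put
$$\Lambda=\lceil2+d/k\rceil,\qquad\eta=1/(100\Lambda),\qquad R=\Lambda^{C_3},$$
where $C_3$ is large and depends only on $\rho$. Then $k\log R=O(\gamma\log(1/\gamma))\log n$. So we can choose $\gamma$ to ensure that $R^{C_2k}\le n$ and $m\le\sqrt n$.

Suppose the input is split into $\lceil n/m\rceil$ blocks, and that $D\ge r>0$ inside each block. Call a pair *close* if $D\le(1+\eta/8)r$. We list the close pairs in three stages:

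1. Use shifted grids to restrict attention to two cells at a time.
2. Show that large subsets of a block have variance noticeably above the trivial lower bound.
3. Map the two cells to a Euclidean space of dimension at most $Rk$, and apply Lemma 4.

**Grids.** Let $K=C_4\Lambda^2$ for a large constant $C_4$. Choose a rational $w$ with $2CKr/d\le(w/K)^p=O(Kr/d)$. Consider the $K$ grids of side $w$ shifted by $(jw/K)(1,\dots,1)$, for $0\le j<K$.

A close pair $x,y$ has $\sum_i|x_i-y_i|^p\le2Cr$. So at most $d/K$ coordinates have $|x_i-y_i|\ge w/K$. In each other coordinate, at most one of the $K$ grids separates $x_i$ from $y_i$. Hence, in some grid, the difference $o\in\mathbb Z^d$ between the two cell indices has at most $2d/K$ nonzero entries. A nonzero $|o_i|$ has bit length $O(1+|x_i-y_i|^p/w^p)$, so the total bit length is at most some $\ell=O(d/K)$.

Give a vector of total bit length $b$ the weight $K^{-b}$. Summing the weights shows that the number of vectors of total bit length at most $\ell$ is at most
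$$K^\ell\Big(1+\sum_{b\ge1}(2/K)^b\Big)^d=2^{O((d/K)\log K)}\le2^{k/8}.$$

Call a cell *heavy* if it contains more than $n2^{-k/4}$ points. For every grid, point $x$ and such offset $o$, look up the cell at offset $o$ from the cell of $x$. If it is not heavy, list $x$ with all its points. This produces at most $Kn^22^{-k/8}$ pairs.

It remains to treat at most $K2^{k/2}$ pairs of heavy cells, allowing the two cells to be equal.

**Variance.** With $\Phi$ as in Fact 1, let $\Psi(x)=\sqrt{2/r}\,(\Phi(x_1),\dots,\Phi(x_d))$. Then $\|\Psi(x)-\Psi(y)\|^2=2D(x,y)/r$. This is at least 2 inside a block, and at most $O(K^{p+1})$ inside a cell.

Let $A$ lie in one block and one cell. The variance $V$ of $\Psi$ on $A$ is half the mean squared distance between two independent points of $\Psi(A)$, so $V\ge1-1/|A|$. It is also the sum of the variances $V_i$ of the $d$ components.

Cut each side of the cell into $u=\Lambda^{O(1)}$ intervals, on each of which $2\rho/r\le1/(2d)$. Partition $A$ into at most $u^k$ parts, according to the intervals containing the $k$ coordinates with the largest $V_i$. Let $\bar V$ be the average variance of the parts, weighted by size. Conditioning does not increase the average variance of any component, so
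$$1-\frac{u^k}{|A|}\le\bar V\le\Big(1-\frac kd\Big)V+\frac k{4d}.$$
If $|A|\ge4\Lambda u^k$, the left side is at least $1-k/(4d)$. Therefore
$$V\ge1+\frac k{2d}\ge1+50\eta.\tag{7}$$

**Dimensionality reduction.** Fix two heavy cells. Cut each of their sides into $u'=\Lambda^{O(1)}$ intervals, on each of which $2\rho/r\le(\eta/20)^2/d$. Replace every coordinate by a fixed input value from its interval. This moves $\Psi(x)$ by at most $\eta/20$.

Each coordinate now takes at most $2u'$ values. Their Gram matrix, relative to one of them, can be computed from $\rho$ to any precision. Factoring it numerically realizes these values in $\mathbb R^{2u'}$. Concatenating over the coordinates gives points $y(x)\in\mathbb R^N$, with $N=2u'd\le Rk$, such that
$$\big|\,|y(x)-y(x')|-\|\Psi(x)-\Psi(x')\|\,\big|\le\eta/8.$$

The images of a close pair are at squared distance at most $2+\eta$. The image of the intersection of a block with a cell satisfies (P1). Its squared distances shrink by a factor no smaller than $1-\eta/4$. So by (7), any $R^k\ge4\Lambda u^k$ of its points have variance above $1+16\eta$, which implies (P2).

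There are at most $2\lceil n/m\rceil\le4n/m$ such packings, so Lemma 4 applies. Summing over the pairs of heavy cells gives the following.

**Lemma 5** *Let $\rho$ be of negative type. Given $\lceil n/m\rceil$ blocks with $D\ge r>0$ inside each, a list containing all close pairs can be computed deterministically in time $n^{2-\Omega(1/\log c)}\mathrm{poly}(d,B)$.*

To find a closest pair, first check for equal points by sorting. Split the input arbitrarily into $\lceil n/m\rceil$ blocks of at most $m$ points. Let $r_0$ be the smallest distance inside a block. It is at least $2^{-O(B)}$, so by examining at most $nm$ pairs we find $r$ with $r\le r_0\le(1+\eta/8)r$. The list of Lemma 5 then contains every closest pair, and we evaluate $D$ on it.

**Theorem 1** *For every cost $\rho$ of negative type, $\rho$-Closest Pair can be solved deterministically in time $n^{2-\Omega(1/\log c)}\mathrm{poly}(d,B)$, where $c=2+d/\log n$.*

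## 6 Hardness for the other costs

We reduce from the problem in Fact 3 in two steps. The first encodes inner products, and the second removes the colors.

**Inner products.** Let $\rho$ be curved at a point $(s,t)$, which we may take to be rational, and put $\kappa=\partial_s\partial_t\rho(s,t)$. Let $Z=n^{O(1)}$ bound the norms of the input vectors. Extend each vector $u$ of the first set to $(u,\sqrt{Z^2-|u|^2},0)$, and each vector $v$ of the second set to $(v,0,\sqrt{Z^2-|v|^2})$. All norms are now equal, and the cross inner products are unchanged.

For a small $h>0$ and a sign $\theta$, map
$$u\mapsto(s\mathbf 1+hu,\ s\mathbf 1-hu),\qquad v\mapsto(t\mathbf 1+\theta hv,\ t\mathbf 1-\theta hv).$$
In the Taylor expansion, the linear terms cancel and the pure quadratic terms are constant. So the distance between the two images is
$$W+2\theta\kappa h^2\langle u,v\rangle+O(\ell h^3Z^3),$$
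where $W=O(\log n)$ does not depend on $u$ or $v$.

Take $h=n^{-O(1)}$ small enough, and round the coordinates to $O(\log n)$ bits, so that the total error is at most $|\kappa|h^2/4$. According to the choice of $\theta$, a closest or a furthest cross pair, found to within $|\kappa|h^2$, maximizes the inner product. For small $h$, distances within a color are negligible compared with cross distances. This already gives the reduction to diameter.

**Removing the colors.** This step generalizes the $\ell_p$ construction of [11]. Suppose that $\rho$ is not of negative type. Splitting a violating vector $\lambda$ into its positive and negative parts gives finitely supported distributions $\mu,\nu$ with
$$\rho(\mu,\mu)+\rho(\nu,\nu)>2\rho(\mu,\nu).$$
Here $\rho(\mu,\nu)$ is the expected cost of independent samples.

By continuity, there are $\epsilon>0$, a prime $q>2/\epsilon$, and maps $f_1,f_2:\mathbb F_q\to\Omega\cap\mathbb Q$ whose value distributions, again called $\mu,\nu$, satisfy
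$$(1-\epsilon)\big(\rho(\mu,\mu)+\rho(\nu,\nu)\big)\ge2\rho(\mu,\nu)+\epsilon.\tag{8}$$
For $\tau\in\mathbb F_q$, define strings indexed by $(e,i,i',j,j')\in\{1,2\}\times\mathbb F_q^4$:
$$a(\tau)=\big(f_e(i+\tau i')\big),\qquad b(\tau)=\big(f_{3-e}(j+\tau j')\big).$$
For all $\tau,\tau'$ we have $D(a(\tau),b(\tau'))=2q^4\rho(\mu,\nu)$. For $\tau\ne\tau'$, the pair $(i+\tau i',i+\tau'i')$ is uniform on $\mathbb F_q^2$, so
$$D(a(\tau),a(\tau'))=D(b(\tau),b(\tau'))=q^4\big(\rho(\mu,\mu)+\rho(\nu,\nu)\big).$$

Concatenation [12] gives a code over $\mathbb F_q$ with $n$ words, length $\ell'=O(\log n)$ and relative distance $1-\epsilon$, encodable in time $\mathrm{polylog}\,n$. Replace the symbols of the $i$th codeword by their $a$-strings, and append the result to the $i$th point of the first color. Do the same with $b$-strings for the second color.

Every cross distance increases by exactly the same amount. By (8), every distance within a color increases by at least $\epsilon\ell'$ more than that. By repeating the code we can make $\epsilon\ell'>W+2$, still with $\ell'=O(\log n)$. Any valid answer to $\rho$-Closest Pair is then a cross pair. The reductions take time $n\,\mathrm{polylog}\,n$, so Fact 3 gives the following.

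**Theorem 2** *Assume SETH, and let $\rho$ be a curved cost. There is a constant $c_0$ such that, for every $\delta>0$, diameter in dimension $c_0\log n$ cannot be solved in time $n^{2-\delta}\mathrm{poly}(B)$. If $\rho$ is not of negative type, the same holds for $\rho$-Closest Pair.*

**The dichotomy.** For smooth costs, the curvature assumption excludes only one family.

**Lemma 6** *If a cost is $C^3$ at all interior points off the diagonal and is not curved, then $\rho(s,t)=|g(s)-g(t)|$ for some function $g$. In particular, it is of negative type.*

**Proof.** The mixed derivative vanishes off the diagonal. For $s<t<u$, integrate it over $[s,t]\times[t,u]$, using continuity at the boundary. This gives $\rho(s,u)=\rho(s,t)+\rho(t,u)$, so $\rho$ is the metric of a subset of the line. $\square$

Theorems 1 and 2 and Lemma 6 together prove our main result.

**Theorem 3** *Assume SETH, and let $\rho$ be a cost that is $C^3$ at all interior points off the diagonal. Then $\rho$ is of negative type if and only if, for every $c$, there is a $\delta>0$ such that $\rho$-Closest Pair in dimension $c\log n$ can be solved in time $n^{2-\delta}\mathrm{poly}(B)$.*

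**Examples.** The cost $|s-t|^p$ is of negative type exactly when $p\le2$ [20]. The functions $\sqrt{1+u^2}-1$ and $\ln\cosh u$ are Bernstein functions of $u^2$, and hence of negative type. The squared Hellinger distance is a squared Euclidean distance by definition. For the Jensen–Shannon divergence see [13].

For the symmetrized Kullback–Leibler cost $(s-t)\ln(s/t)$, the form in Definition 2 equals $-2(\sum\lambda_is_i)(\sum\lambda_i\ln s_i)$, which takes both signs. The Huber loss is $u^2/2$ for $|u|\le1$ and $|u|-1/2$ otherwise. Its form equals $1/4$ at the points $0,\frac12,1,\frac32$ with $\lambda=(1,-3,3,-1)$. Both costs are curved, so Theorem 2 applies.

## 7 Approximation in arbitrary dimension

We now use the divide and conquer technique of [14], with $\rho(s,t)=(s-t)^2$. Lemma 5 needs separation only inside blocks. So the dimensionality reduction has to protect only $nm$ pairs, and it can be derandomized in subquadratic time.

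We may assume that $d\le n$, since otherwise brute force suffices. Let $s_0,\dots,s_{S-1}\in\{\pm1\}^d$ be a 4-wise independent sample space with $S=O(d^2)$ [6]; indices are taken modulo $S$. Put $d'=\lceil6\epsilon^{-2}\ln(3n^2S)\rceil$. Split the points into blocks of the size that Lemma 5 requires in dimension $d'$. Let $r$ be the smallest squared distance inside a block, and assume that $r>0$.

For a difference $v$ of two points in one block, let $Y_j(v)=\langle s_j,v\rangle^2/|v|^2$. Over a random $j$, this has mean 1 and second moment at most 3. Put $\lambda=\epsilon/3$ and $\psi(Y)=1-\lambda Y+\lambda^2Y^2/2\ge e^{-\lambda Y}$. The mean of $\psi(Y_j(v))$ is at most $e^{-\lambda(1-\epsilon/2)}$.

Choose indices $j_1,\dots,j_{d'}$ one at a time, each minimizing
$$\sum_v\sum_{i<S}\prod_t\psi\big(Y_{i+j_t}(v)\big)$$
to within a factor $1+1/d'$, where the product is over the indices chosen so far. The final sum is at most $3n^2Se^{-\lambda(1-\epsilon/2)d'}$. Hence $\sum_tY_{i+j_t}(v)\ge(1-\epsilon)d'$ for all $i$ and $v$.

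Define $G_ix=(\langle s_{i+j_t},x\rangle)_{t\le d'}$. Under each $G_i$, squared distances inside blocks are at least $(1-\epsilon)d'r$. For *every* vector $x$, the mean of $|G_ix|^2$ over $i$ equals $d'|x|^2$. So a pair at squared distance at most $(1-\epsilon)r$ is mapped by some $G_i$ to squared distance at most $(1-\epsilon)d'r$.

Apply Lemma 5 to each of the $S$ images, and return the best pair found on the lists or inside a block. Either this pair is optimal, or the optimum exceeds $(1-\epsilon)r$. Hamming distance is squared Euclidean distance on $\{0,1\}^d$, so rescaling $\epsilon$ gives the following.

**Theorem 4** *For $0<\epsilon\le1/2$, a $(1+\epsilon)$-approximate closest pair in Hamming or Euclidean space of any dimension $d$ can be found deterministically in time $n^{2-\Omega(1/\log(1/\epsilon))}\mathrm{poly}(d,B,1/\epsilon)$.*

## 8 Open problems

The following questions are not settled here.

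- Can the saving in Theorem 1 be made independent of $c$? For $\ell_2$, SETH is known to exclude only uniform exponents below $3/2$ [15].
- Is the $\ell_1$ diameter of points with $O(\log n)$-bit coordinates computable in truly subquadratic time for every $d=O(\log n)$? Up to reparametrization, this is the only smooth cost that the diameter bound misses.
- Is there a similar criterion for norms that are not sums over coordinates?
- The constants hidden in our exponents are extremely small. Can they be made reasonable?
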